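# Rounding to Nearest Has the Spectrum of Independent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic rounding regularizes tall matrices because its errors are independent by construction. The same effect has long been observed under rounding to nearest, whose errors are deterministic. We prove an invariance principle that explains it. Suppose the entries of a matrix are smooth functions of random row and column nodes, with non-vanishing mixed derivatives. Then, with polylogarithmically many bits of precision, the rounded matrix has the same local spectral statistics as the exact matrix plus independent uniform noise. This holds for tall, square and symmetric matrices, down to individual eigenvalues, although all errors are functions of only $O(n)$ random numbers. For stored analytic kernel matrices we obtain Edelman's law for the smallest singular value. For stored Gram matrices we obtain a Tracy–Widom law for the diagonal shift that restores definiteness, and GOE statistics in the bulk.

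## 1 Introduction

Since von Neumann and Goldstine [16], rounding errors have often been treated as independent uniform random variables. This model predicts that storing a nearly singular matrix lifts its small singular values to the level of the roundoff. The effect is real. Rump [19] relies on it to invert extremely ill-conditioned matrices, and Boutsikas, Drineas and Ipsen [5] document it for conversions to lower precision.

Dexter, Boutsikas, Ma, Ipsen and Drineas [8] proved such a regularization for stochastic rounding of tall-and-thin matrices. There, each entry receives its own random number. The observations, however, concern rounding to nearest, which has no randomness. In a kernel matrix $[f(x_i,x_j)]$, the $n$ nodes determine all $n^2$ errors. We show that the independent noise model nevertheless predicts the spectrum correctly.

### 1.1 Our results

Our main result, Theorem 4, matches the spectrum of the rounded matrix $\tilde A$ with that of the noise model, point by point.

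For illustration, let $A_{ij}=f(x_i,y_j)$ be an $n\times d$ matrix with uniformly random nodes, where $f$ is analytic and $\partial_x\partial_yf\not\equiv0$. Round $A$ to a grid of spacing $h=2^{-p}$, where $p$ is a large power of $\log n$, and put $\varsigma=h/\sqrt{12}$. Then
$$\sigma_d(\tilde A)=(1+o(1))\,\varsigma\,(\sqrt n-\sqrt d)\qquad\text{if } d/n\to\gamma\in(0,1),\tag{1}$$
$$\mathbb P\big(\sigma_n(\tilde A)\le t\varsigma/\sqrt n\big)\to1-e^{-t-t^2/2}\qquad\text{if } d=n.\tag{2}$$
For a positive semidefinite Gram matrix $A_{ij}=f(x_i,x_j)$ with unit diagonal,
$$n^{1/6}\big(-\lambda_{\min}(\tilde A)/\varsigma-2\sqrt n\big)\ \Rightarrow\ \mathrm{TW}_1,\tag{3}$$
where $\mathrm{TW}_1$ is the Tracy–Widom law of the Gaussian Orthogonal Ensemble (GOE).

We comment on these statements.

1. By (1) and (2), regularization needs neither stochastic rounding nor a tall matrix. It also obeys an exact limit law.
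2. The random nodes do not regularize $A$. The exact matrix may have rank one, and the whole effect comes from rounding.
3. By (3), the stored Gram matrix is indefinite. The smallest diagonal shift, or *jitter*, that repairs it is $(1+o(1))h\sqrt{n/3}$.
4. The results are asymptotic. The power of $\log n$ in our proof is large, so we certify nothing for a particular IEEE format.

The proof replaces the errors by independent noise, one row at a time. Within a row, any polylogarithmic number of errors are almost independent. The spectrum sees a row only through a few quadratic forms, and these cannot detect the remaining dependence.

Section 2 collects background and Section 3 discusses prior work. Section 4 states and proves the results, and Section 5 lists open problems. Appendix A treats bounded independence, and Appendix B analyzes the noise model.

## 2 Background

### 2.1 Notation

Norms without a subscript are two-norms. The letters $c,C$ denote positive constants that may change from line to line. *With high probability* (w.h.p.) means with probability tending to one. The symbol $U$ denotes a vector or array of independent uniform variables on $[-\frac12,\frac12]$.

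In symmetric problems, the *spectrum* of a matrix $M$ is the multiset of its eigenvalues. In rectangular problems, where $M$ is $n\times d$ with $n\ge d$, it is the multiset $\{\pm\sigma_1(M),\dots,\pm\sigma_d(M)\}$. We write $\#_M(J)$ for the number of points of the spectrum in $J$.

### 2.2 Rounding to nearest and the noise model

In fixed point arithmetic, the grid spacing $\operatorname{ulp}(x)$ is constant. In binary floating point arithmetic with precision $p$, we have $\operatorname{ulp}(x)=2^{e-p}$ for $2^{e-1}\le|x|<2^e$. We ignore overflow and underflow. In both cases, the ratio of two spacings is a power of two.

The *rounded matrix* $\tilde A$ replaces $A_{ij}$ by the nearest multiple of $\operatorname{ulp}(A_{ij})$, with any rule for ties. The *noise model* is the matrix
$$M_{ij}=A_{ij}+\operatorname{ulp}(A_{ij})\,U_{ij},\tag{4}$$
with $U$ independent of $A$. In symmetric problems, $U$ is symmetric with zero diagonal.

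### 2.3 Bounding quadratic polynomials

For a real polynomial $q(u)=q_0+b^Tu+u^T\Sigma u$ with $\Sigma$ symmetric, put $|q|^2=\|b\|^2+\|\Sigma\|_F^2$.

**Theorem 1 (Hoeffding and Hanson–Wright inequalities; see [18]).** For $t>0$ and $j\ge1$,
$$\mathbb P(|q(U)-\mathbb Eq(U)|\ge t)\le4\exp\big(-c\min\{t^2/|q|^2,\ t/\|\Sigma\|\}\big),$$
$$\big(\mathbb E|q(U)-\mathbb Eq(U)|^j\big)^{1/j}\le C_0\big(\sqrt j\,|q|+j\|\Sigma\|\big).$$

### 2.4 Equidistribution

**Theorem 2 (Erdős–Turán–Koksma; [10, Theorem 1.21]).** Let $Z$ be a random point of $(\mathbb R/\mathbb Z)^k$ and let $H\ge1$ be an integer. The probability that $Z$ lies in a given box differs from the volume of the box by at most
$$(3/2)^k\Big(\frac2H+\sum_{\mu\in\mathbb Z^k,\ 0<\|\mu\|_\infty\le H}\big|\mathbb Ee^{2\pi\mathrm i\mu^TZ}\big|\Big).$$

The version for finite point sets in [10] implies this one by sampling.

**Lemma 3.** Let $|\varphi''|\le1$ on $[0,1]$, and let $0<\alpha\le1$. For all $y$ and $\beta>0$, the set $\{t:|\varphi'(t)|\ge\alpha,\ |\varphi(t)-y|\le\beta\}$ has measure at most $12\beta/\alpha^2$.

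*Proof.* Split $[0,1]$ into at most $3/\alpha$ intervals of length at most $\alpha/2$. On any interval that meets the set we have $|\varphi'|\ge\alpha/2$, so it contributes at most $4\beta/\alpha$. ∎

## 3 Prior work

The bound in [8] is of order $h\sqrt n$ and requires $d=o((n/\log n)^{1/4})$. Ma, Yu and Drineas [15] extend it to $d\le cn$ and to clusters of small singular values. Both papers allow worst-case inputs with enough rounding variance, but need independent errors. We need some randomness in the input and none in the rounding. The deterministic bounds in [5] depend on the realized errors and do not predict their distribution.

Quantization errors become independent and uniform as $h\to0$ in fixed dimension [4, 26]. The resulting noise model is commonly assumed for large matrices, for instance in [17]. In our regime, joint independence is false: the $O(n)$ nodes carry too few relevant bits. Adhikari, Lemm and Yau [1] prove global spectral laws for oscillatory matrices that depend on few parameters. We are not aware of an earlier limit law for individual eigenvalues under rounding to nearest.

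Several techniques below are borrowed.

- Lindeberg replacement is standard in random matrix theory [6, 12, 24], usually entry by entry.
- Appendix A adapts the spectral splitting and Fourier smoothing of Diakonikolas, Kane and Nelson [9]. We use analytic test functions to obtain errors small enough to sum over all rows.
- Appendix B adapts known arguments to low-rank shifts of unbounded norm. These are the sampling argument of Tao and Vu [23], the treatment of finite-rank deformations by Knowles and Yin [13], and the comparison method of Erdős, Yau and Yin [12].

## 4 The spectrum of the rounded matrix

We give an example in Section 4.1, state the main theorem in Section 4.2, and specialize it to kernels in Section 4.3. Section 4.4 presents the main tool, Section 4.5 the proof, and Section 4.6 a lower bound on the precision.

### 4.1 A simple example

Let $x_i,y_j$ be independent and uniform on $[0,1]$, for $1\le i,j\le n$. Round to multiples of $h=2^{-p}$.

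For the addition table $A_{ij}=x_i+y_j$, the errors are uniform and pairwise independent. Let $a_i$ be the fractional part of $x_i/h$, and let $1-b_j$ be that of $y_j/h+\frac12$. Almost surely,
$$\tilde A_{ij}/h=\lfloor x_i/h\rfloor+\lfloor y_j/h+\tfrac12\rfloor+\mathbf 1\{a_i\ge b_j\}.$$
Two rows of the last matrix coincide unless some $b_j$ separates the corresponding $a_i$. The numbers $a_i,b_j$ are in uniformly random order. Hence $\operatorname{rank}\tilde A\le n/2+o(n)$ w.h.p., at every precision.

In contrast, the rounded multiplication table $A_{ij}=x_iy_j$ is w.h.p. nonsingular and satisfies (2). The mixed derivative distinguishes the two cases.

### 4.2 General smooth matrices

Let the nodes $x_i,y_j$ be independent and uniform on $[0,1]^\kappa$. We consider two cases.

- *Rectangular:* $A_{ij}=f_{ij}(x_i,y_j)$ for $i\le n$ and $j\le d$, where $d\le n$.
- *Symmetric:* $A_{ij}=A_{ji}=f_{ij}(x_i,x_j)$ for $i<j\le n$, with a fixed, exactly representable diagonal.

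The derivatives $\partial_x,\partial_y$ act on the first coordinates of the two arguments. We assume that the derivatives of $f_{ij}$ of orders one to three are continuous and bounded by $\Lambda$. We also assume that $h\le\operatorname{ulp}(f_{ij})\le Kh$ everywhere. Put
$$\Gamma=\Lambda/h,\qquad \tau=\sum_{(i,j)}\mathbb P\big(|\partial_x\partial_yf_{ij}|<\Lambda\,\Gamma^{-1/32}\big),$$
where each derivative is evaluated at its random nodes. Thus $\log_2\Gamma$ is essentially the number of bits, and $\tau$ bounds the probability of a nearly vanishing mixed derivative.

**Theorem 4.** There is an absolute constant $C$ such that the following holds for all $K,R\ge1$ and $n\ge n_0(K)$. Assume that
$$\log\Gamma\ge(R\log n)^C.$$
Fix at most $R$ bounded intervals $I_a$, called windows, each of length at least $h/n$. Then the laws of $\tilde A$ and of the noise model $M$ have a coupling with the following property. With probability at least
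$$1-n^{-2}-2\tau-\mathbb P\big(\min_a\#_M(I_a)<\log^2n\big),$$
every interval $J$ contained in a window $I_a$ satisfies
$$\#_{\tilde A}(J)\le\#_M(J^+)\qquad\text{and}\qquad\#_M(J)\le\#_{\tilde A}(J^+).$$
Here $J^+$ is $J$ extended by $|I_a|/R$ at both ends.

The following comments explain the statement.

1. If a window holds polylogarithmically many points, a polylogarithmic $R$ gives a resolution finer than their mean spacing.
2. The only spectral hypothesis concerns the noise model. Nothing is assumed about the rank, norm or singular vectors of $A$.
3. Let $B$ be any matrix with $1/K_0\le|B_{ij}|\le1$. Choose random units for its rows and columns, so that $A_{ij}=(1+x_i)B_{ij}(1+y_j)$. In floating point arithmetic, the theorem applies with $K=8K_0$ and $\tau=0$.

### 4.3 Kernel matrices

Let $f$ be fixed and real analytic near $[0,1]^\kappa\times[0,1]^\kappa$, with $\partial_x\partial_yf\not\equiv0$. Use either fixed point arithmetic with $h=2^{-p}$, or floating point arithmetic with $\frac12\le f\le1$. In both cases the relevant spacings almost surely equal $h=2^{-p}$. Floating point examples on $[0,1]$ are the Cauchy kernel $2/(2+x+y)$ and the Gaussian kernel $e^{-(x-y)^2/2}$.

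**Corollary 5.** Let $n\to\infty$ with $(\log n)^{C'}\le p\le n^{o(1)}$, for a suitable absolute constant $C'$.

(a) If $A_{ij}=f(x_i,y_j)$ and $d=n$, then (2) holds.

(b) If $A_{ij}=f(x_i,y_j)$ and $d/n\to\gamma\in(0,1)$, then (1) holds in probability.

(c) If $f$ is a symmetric positive semidefinite kernel with $f(x,x)=1$, and $A_{ij}=f(x_i,x_j)$, then (3) holds.

(d) In the setting of (c), fix $|E|<2$ and put $\rho(E)=\sqrt{4-E^2}/(2\pi)$. The points $\sqrt n\,\rho(E)\big(\lambda_j(\tilde A)/\varsigma-E\sqrt n\big)$ converge in law to the GOE bulk process $\mathrm{Sine}_1$ of unit density.

Taking $E=0$ in (d) gives the limit law of the smallest singular value of a stored Gram matrix.

*Proof.* For a nonzero analytic function $\varphi$ on a cube, the set $\{|\varphi|\le\theta\}$ has measure $O(\theta^c)$, by Weierstrass preparation. Hence $\tau\to0$.

Polynomial approximation of degree $O(p)$ shows that the best approximation $A_0$ of some rank $O(p^\kappa)=n^{o(1)}$ satisfies $\|A-A_0\|\le h/n^2$. Conditionally on the nodes, Proposition 10 in Appendix B therefore gives all four limits for $M$. It also shows that, w.h.p., all windows below contain at least $\log^2n$ points. We apply Theorem 4 with $R=\log^4n$, and measure lengths in units of $\varsigma$.

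For (a) and (d), use one window of half-length $\log^3n/\sqrt n$, centered at $0$ or at $E\sqrt n$. The resolution is $o(1/\sqrt n)$. For (b), use $[-3\sqrt n,3\sqrt n]$, with resolution $o(\sqrt n)$.

For (c), use nested windows $I_a$ centered at $-2\sqrt n$, with half-lengths $2^{a+1}n^{-1/6}\log^2n$ for $0\le a\le2\log_2n$. Since $A\succeq0$, we have $\lambda_{\min}(\tilde A)\ge-nh/2$, so no eigenvalue lies to the left of all windows. An eigenvalue of $\tilde A$ to the left of $I_0$ would force an eigenvalue of $M$ below $-2\sqrt n-|I_0|/4$. This has probability $o(1)$. Inside $I_0$ the resolution is $o(n^{-1/6})$. ∎

### 4.4 A bound for limited independence

A random vector $\xi\in[-\frac12,\frac12]^N$ is *$k$-uniform* if, for every monomial of degree at most $k$, its expectations at $\xi$ and at $U$ differ by at most $(Nk)^{-k}$.

A measurable function $F:\mathbb R^m\to\mathbb C$ is *$\Omega$-analytic on a Borel set $\mathcal G$* if:

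- $m\le\Omega$, $\mathcal G\subset[-\Omega,\Omega]^m$, and $|F|\le1$ on $\mathbb R^m$;
- around each point of $\mathcal G$, the function $F$ extends holomorphically to the polydisc of radius $1/\Omega$, with modulus at most 2.

**Theorem 6.** Let $\Omega$ be an integer exceeding an absolute constant, and let $k\ge\Omega^{322}$ be a multiple of 4. Let $\mathbf q=(q_1,\dots,q_m)$ consist of real polynomials of degree at most two with $|q_a|\le\Omega$. If $\xi$ is $k$-uniform and $F$ is $\Omega$-analytic on $\mathcal G$, then
$$|\mathbb EF(\mathbf q(\xi))-\mathbb EF(\mathbf q(U))|\le2\,\mathbb P(\mathbf q(U)\notin\mathcal G)+e^{-\Omega}.$$

The proof is in Appendix A.

### 4.5 Proof of Theorem 4

#### Outline of proof

1. We express the counts through a smooth function of resolvent traces.
2. We pass from $\tilde A$ to $M$ one row at a time.
3. We confine the node of that row to a tiny cell, on which the errors are still $k$-uniform.
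4. The exact row moves by many grid steps within a cell. We show that the resolvent barely notices, so the exact row can be frozen.
5. We apply Theorem 6 to the quadratic forms in the Schur complement.

#### Proof

Put $\ell=\log^2n$ and $L=\lceil R\ell\rceil$. Let $k=4L^{C_1}$, where the absolute integer $C_1$ is fixed in Step 5. If $C$ is large, the hypothesis gives $\Gamma\ge e^{k^4}$. Throughout, $n$ is large in terms of $K$.

**1. A smooth statistic.** Give each window its own affine coordinate, in which it equals $[-1,1]$. For each window, consider the filters
$$\varphi_0(\lambda)=\frac1{1+\lambda^2},\qquad\varphi_J(\lambda)=\frac1{1+((\lambda-c)/w)^{2L}}.$$
Here $J=[c-w,c+w]\subset[-2,2]$ ranges over the nondegenerate intervals with endpoints in $(2R)^{-1}\mathbb Z$. By partial fractions, each filter has the form
$$\operatorname{Re}\sum_z\frac{c_z}{\lambda-z},\qquad |z|\le2,\quad\operatorname{Im}z\ge L^{-2},\quad\sum_z|c_z|\le2,\tag{5}$$
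with at most $L$ poles $z$. Let $T(M)$ list the sums of these filters over the spectrum of $M$. It has at most $L^3$ coordinates.

Given $J\subset[-1,1]$, choose a grid interval $J'$ whose endpoints lie between $1/(2R)$ and $1/R$ outside those of $J$. Since $(1+\frac1{4R})^{2L}\ge20n$,
$$\#_M(J)-0.1\le T_{J'}(M)\le\#_M(J^+)+0.1.\tag{6}$$
The same holds for $\tilde A$. It therefore suffices to find a coupling with $\|T(\tilde A)-T(M)\|_\infty\le\frac12$.

Let $g$ be a standard Gaussian vector. Let $S$ be any Borel set on which all $\varphi_0$-coordinates are at least $\ell/4$, and put
$$\Psi(y)=\mathbb P(y+g/L\in S),\qquad \mathcal F=\Psi\circ T.$$
The function $\Psi$ is $L$-Lipschitz. It extends to an entire function with $|\Psi(y)|\le\exp(L^2\|\operatorname{Im}y\|^2/2)$. We will show that
$$|\mathbb E\mathcal F(\tilde A)-\mathbb E\mathcal F(M)|\le2\tau+n^{-3}.\tag{7}$$

This implies the theorem. If a window contains at least $\ell$ points, its $\varphi_0$-coordinate is at least $\ell/2$. So (7) bounds the total variation distance between $T(\tilde A)+g/L$ and $T(M)+g/L$ by
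$$2\tau+2n^{-3}+\mathbb P\big(\min_a\#_M(I_a)<\ell\big).$$
Couple these two vectors maximally, and extend the coupling to the matrices. Finally, $\|g/L\|_\infty\le\frac14$ fails with probability at most $2L^3e^{-L^2/32}\le n^{-3}$.

**2. Replacing one row.** In the rectangular case, work with the symmetric dilation $\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$. Its $n-d$ extra zero eigenvalues change the filter sums only by constants. In both cases we now have symmetric matrices of order $N+1\le2n$.

At step $i=1,\dots,n$, replace the rounding errors in positions $(i,j)$ and $(j,i)$, for $j>i$, by the noise in (4). This transforms $\tilde A$ into $M$.

Fix a step $i$. Condition on everything except the first coordinate $t$ of $x_i$ and the variables $U_{ij}$ of row $i$. The minor $B$ obtained by deleting row and column $i$ is now fixed, and so is the diagonal entry. Before and after the step, the off-diagonal part of row $i$ is
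$$a(t)+D(t)\xi\qquad\text{and}\qquad a(t)+D(t)U,$$
respectively. Here $a(t)$ is the exact row and $D(t)$ is the diagonal matrix of spacings. We set $D_{jj}=0$ on the zero block of a dilation, and call the other coordinates *active*. Each $\xi_j$ is either a scaled rounding error, which is a function of $t$, or an independent uniform variable.

Let $\tau_i$ be the part of $\tau$ coming from row $i$, so that $\sum_i\tau_i\le2\tau$. It suffices to show that step $i$ changes $\mathbb E\mathcal F$ by at most $\tau_i+n^{-4}$.

**3. The errors on a cell are $k$-uniform.** Put $b=\lceil\Gamma^{1/8}\rceil$ and $H=4(2Nk)^k$. Divide $[0,1]$ into $b^5$ equal *blocks*, and each block into $b$ equal *cells*.

Call $t$ *resonant* if $|\nu^Ta'(t)|<\Lambda\Gamma^{-1/8}$ for some nonzero integer vector $\nu$, supported on at most $k$ active coordinates, with $\|\nu\|_\infty\le KH$. There are at most $(3NKH)^k\le e^{k^3}$ such vectors.

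Fix one of them, and an index $j$ with $\nu_j\ne0$. In $\nu^Ta'(t)$, only the term $\nu_ja_j'(t)$ depends on node $j$. Apply Lemma 3 to $a_j'(t)/\Lambda$ as a function of the first coordinate of that node, with $\alpha=\Gamma^{-1/32}$ and $\beta=\Gamma^{-1/8}$. Averaging over all nodes gives
$$\mathbb P(t\text{ is resonant})\le\tau_i+12e^{k^3}\Gamma^{-1/16}.$$

Call a cell *good* if it contains a nonresonant point $t_0$ and $D(t)$ is constant on it. Suppose that $t$ is nonresonant but its cell is not good. Then some $a_j(t)$ is within $\Lambda b^{-6}$ of one of at most $2K$ points where the spacing changes. Moreover $|a_j'(t)|\ge\Lambda\Gamma^{-1/8}$. By Lemma 3, this has probability at most $24NKb^{-4}$. Hence the cell of $t$ is good except with probability $\tau_i+n^{-5}$.

Condition on a good cell. Modulo one, a scaled rounding error equals $-a_j(t)/D_{jj}$. Take at most $k$ of these errors and a frequency $0<\|\mu\|_\infty\le H$. The corresponding phase is
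$$\vartheta(t)=\sum_j\mu_ja_j(t)/D_{jj}=\nu^Ta(t)/\|D\|,$$
where $\nu$ is one of the vectors above. Thus $|\vartheta'(t_0)|\ge\Gamma^{7/8}/K$ and $|\vartheta''|\le kH\Gamma$. Linearizing on the cell, which has length $b^{-6}$, gives
$$|\mathbb Ee^{2\pi\mathrm i\vartheta(t)}|\le Kb^6\Gamma^{-7/8}+\pi kH\Gamma b^{-12}\le CKkH/b.$$
Since $b\ge e^{k^4/8}$, Theorem 2 shows that box probabilities are within $(Nk)^{-k}$ of the uniform ones.

On $[-\frac12,\frac12]$, each power $u^s$ with $s\ge1$ is a signed mixture of indicators of intervals, of total weight at most one. So the same bound holds for monomials. The independent coordinates contribute factors of modulus at most one. Hence $\xi$ is $k$-uniform on every good cell.

**4. Freezing the exact row.** Fix a window and a pole $z$ from (5), and use the coordinate of that window. Let $G(t,e)$ be the resolvent at $z$ of the matrix whose row $i$ has off-diagonal part $a(t)+e$. Let $E$ be the symmetric matrix holding $e$ in row and column $i$. The resolvent identity gives
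$$G(t,e)-G(t_0,e)=\big(I-G(t,e)E\big)\,\big(G(t,0)-G(t_0,0)\big)\,\big(I-E\,G(t_0,e)\big).\tag{8}$$
The window has length at least $h/n$. So for every possible error vector $e$, the outer factors have norm at most $(nL)^C$.

On each block, replace $a(t)$ by its linear Taylor polynomial. The entries change by at most $\Lambda b^{-10}\le hb^{-2}$ in the original units, so $G(t,0)$ changes by at most $(nL)^Cb^{-2}$.

After this replacement, the real and imaginary parts of each entry of $G(t,0)$ are rational functions of $t$. They have degree at most $4n$ and are bounded by $L^2$. Their total variation on the block is therefore at most $8nL^2$. A block has $b$ cells, so the oscillation of $G(t,0)$ on a cell is at most $(nL)^C/b$ on average.

Now use (8), sum over the poles, and recall that $\Psi$ is Lipschitz. Replacing $a(t)$ by $a(t_0)$ on good cells changes $\mathbb E\mathcal F$ by at most $(nL)^C/b\le n^{-5}$. The estimate is uniform in $e$, so it applies both before and after step $i$.

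**5. Replacing the errors.** On a good cell, the row is now $X=s+Du$, where $s=a(t_0)$ and $D$ are fixed. We must compare $u=\xi$ with $u=U$.

Use the coordinate of one window. Put $G=(B-z)^{-1}$ and $Q=(B^2+I)^{-1}$, and let $\alpha$ be the diagonal entry of row $i$. By the Schur complement formula, the trace of the full resolvent is
$$\operatorname{tr}G+\frac{1+X^TG^2X}{\alpha-z-X^TGX}.\tag{9}$$
The imaginary part of the denominator is $-\operatorname{Im}z\,(1+\|GX\|^2)$. So the fraction has modulus at most $1/\operatorname{Im}z$.

Let $\chi$ be the sum of $Q_{jj}$ over the active coordinates, and let $T_0$ be the $\varphi_0$-coordinate of this window. For every value of $X$,
$$T_0\le2\chi+1.$$
In the symmetric case this follows from (9) at $z=\mathrm i$. In the rectangular case, let $\varphi_*$ be the value of $\varphi_0$ at the original origin. The traces of the two diagonal blocks of $Q$ differ by $(n-1-d)\varphi_*$. Hence $T_0\le\operatorname{tr}Q+1-(n-d)\varphi_*\le2\chi+1$.

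If $\chi<\ell/10$ for some window, then $T_0\le\ell/4-1$. Thus $\mathcal F\le e^{-L^2/2}$ for every $X$, and there is nothing more to prove. Otherwise, for each window put $\omega=1+X^TQX$. Its mean under $u=U$ satisfies
$$\bar\omega=1+s^TQs+\tfrac1{12}\operatorname{tr}(DQD)\ge\frac{\ell\,\|D\|^2}{120K^2}.\tag{10}$$

By (5), $Q/5\preceq G^*G\preceq CL^4Q$. So in (9),
$$|\text{numerator}|\le CL^4\omega,\qquad|\text{denominator}|\ge\omega/(5L^2).\tag{11}$$
If $\Phi$ is real symmetric and $\Phi^2\preceq\beta^2Q$, then $q(u)=X^T\Phi X$ satisfies
$$|q|^2=4\|D\Phi s\|^2+\|D\Phi D\|_F^2\le12\beta^2\|D\|^2\,\bar\omega.\tag{12}$$
Take $\Phi=Q$, for which $\beta=1$ and $\|DQD\|\le\|D\|^2$. Theorem 1 and (10) give, under $u=U$,
$$\mathbb P(|\omega-\bar\omega|>\bar\omega/2)\le4e^{-c\ell/K^2}.\tag{13}$$

Let $\mathbf q$ list the real and imaginary parts of all numerators and denominators in (9), over all windows and poles. Divide each by the $\bar\omega$ of its window, and subtract its mean under $U$. There are at most $4L^4$ polynomials. By (10), and by (12) with $\beta=CL^4$, each has $|q_a|\le L^5$. By (5) and (9), we can write $\mathcal F=F(\mathbf q(u))$, where we set $F=0$ if a denominator vanishes.

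Let $\Omega=L^{C_2}$ for a large absolute integer $C_2$. Let $\mathcal G$ consist of the points of $[-\Omega,\Omega]^m$ at which the normalized numerators have modulus at most $2CL^4$ and the normalized denominators have modulus at least $1/(10L^2)$.

On a polydisc of radius $1/\Omega$ around such a point, the real and imaginary parts of the fractions extend holomorphically and change by at most $CL^8/\Omega$. So the argument of $\Psi$ has imaginary part of norm at most $1/L$. Hence $F$ is $\Omega$-analytic on $\mathcal G$.

By (11), (13) and Theorem 1, $\mathbb P(\mathbf q(U)\notin\mathcal G)\le n^{-6}$. Set $C_1=322\,C_2$. Theorem 6 shows that replacing $\xi$ by $U$ changes the expectation by at most $n^{-5}$.

Together, Steps 3–5 bound the change at step $i$ by $\tau_i+4n^{-5}$. This proves (7). ∎

### 4.6 Logarithmic precision is necessary

The precision required in Corollary 5 is optimal up to the value of the exponent $C'$.

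**Proposition 7.** Let $A_{ij}=x_iy_j$ be $n\times n$, rounded to multiples of $h\le1$. If $1/h=o(n)$, then $\tilde A$ is singular w.h.p.

*Proof.* Fix the $y_j$. As $x$ runs through $[0,1]$, each rounded entry is monotone with at most $1+1/h$ jumps. The rows are therefore independent samples from a distribution on $o(n^2)$ vectors. The uniform distribution minimizes the probability of a collision. By the birthday bound, two rows coincide w.h.p. ∎

## 5 Future work

The first problem is to lower the precision in Theorem 4 to $O(\log n)$ bits, with constants that cover IEEE formats. The second is to obtain explicit laws when the entries span several binades. Theorem 4 already applies there, so this is a question about independent noise with a variance profile. The third is to treat deterministic nodes, where structure can survive rounding, as it does in the Hilbert matrix.

## Appendix A. Proof for Section 4.4

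Throughout, $\Omega$ is an integer exceeding an absolute constant.

**Lemma 8.** Let $F$ be $\Omega$-analytic on $\mathcal G$. Let $(Y,V)$ and $(Y^*,V^*)$ be random elements of $\mathbb R^m\times\mathbb C$ with $|V|=|V^*|=1$. Suppose that
$$\big|\mathbb E\,V^\epsilon e^{\mathrm i\theta^TY}-\mathbb E\,(V^*)^\epsilon e^{\mathrm i\theta^TY^*}\big|\le e^{-\Omega^2}$$
for $\epsilon\in\{0,1\}$ and $\|\theta\|_\infty\le\Omega^5$. Then
$$|\mathbb EVF(Y)-\mathbb EV^*F(Y^*)|\le2\,\mathbb P(Y^*\notin\mathcal G)+e^{-\Omega}.$$

*Proof.* Put $j=\Omega^3$, and take neighborhoods in the maximum norm. Convolve the indicator of the $\frac1{4\Omega}$-neighborhood of $\mathcal G$ with $j$ copies of the uniform law on $[-\frac1{4\Omega j},\frac1{4\Omega j}]^m$. The result $\zeta$ takes values in $[0,1]$, equals one on $\mathcal G$, and vanishes outside the $\frac1{2\Omega}$-neighborhood. Its derivatives of order $s\le j$ in any one coordinate are at most $(4\Omega j)^s$.

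Let $\phi$ be $\zeta$ or $\zeta F$. By Cauchy's estimate and Leibniz's rule, its derivatives of order $j$ in any one coordinate are at most $2(6\Omega j)^j$. Hence
$$|\hat\phi(\theta)|\le2(3\Omega)^m\min\big\{1,\ (6\Omega^4/\|\theta\|_\infty)^j\big\}.$$
The integral of $|\hat\phi|$ over $\|\theta\|_\infty\le\Omega^5$ is at most $e^{C\Omega\log\Omega}$. Over the complement it is at most $2^{-j}e^{C\Omega\log\Omega}$.

By Fourier inversion, $\mathbb EV\zeta F(Y)$ and $\mathbb E\zeta(Y)$ are each within $e^{-\Omega}/2$ of their starred versions. The omitted terms are bounded by $\mathbb E(1-\zeta(Y))$ and $\mathbb E(1-\zeta(Y^*))$. The latter is at most $\mathbb P(Y^*\notin\mathcal G)$. ∎

**Lemma 9.** Let $q$ be real of degree at most two, with $|q|\le\Omega$. Let $\xi$ be $k$-uniform, where $k\ge\Omega^{46}$ is a multiple of 4. Then $|\mathbb Ee^{\mathrm iq(\xi)}-\mathbb Ee^{\mathrm iq(U)}|\le e^{-\Omega}$.

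*Proof.* Put $\delta=1/(2e^2C_0)$ and $j=k/2$. First consider a polynomial $q'$ with $|q'|\le\Omega^{22}$ whose quadratic part has operator norm at most $\delta$. Center it under $U$. By Theorem 1,
$$\mathbb Eq'(U)^j/j!\le\big(eC_0\Omega^{22}/\sqrt j+eC_0\delta\big)^j\le e^{-j}.$$
The absolute values of its coefficients sum to at most $Nk$. Expand $e^{\mathrm iq'}$ to order $j-1$. Since $j$ is even, the remainder is at most $q'^j/j!$. By $k$-uniformity,
$$|\mathbb Ee^{\mathrm iq'(\xi)}-\mathbb Ee^{\mathrm iq'(U)}|\le2e^{-j}+e(Nk)^{j-k}\le e^{-\Omega^8}.\tag{14}$$

Now write $q(u)=\sum_{a\le m}c_a(v_a^Tu)^2+q_2(u)$. Here the $c_a$ are the eigenvalues of the quadratic part that exceed $\delta$ in modulus, and the $v_a$ are orthonormal eigenvectors. Both $m$ and $\sum|c_a|$ are at most $C\Omega^2$. If $m=0$, then (14) finishes the proof.

Otherwise, $F(y)=\exp(\mathrm i\sum c_ay_a^2)$ is $\Omega^4$-analytic on $\mathcal G=[-\Omega,\Omega]^m$. Put $Y=(v_a^T\xi)_a$ and $V=e^{\mathrm iq_2(\xi)}$, and define $Y^*,V^*$ from $U$ in the same way. By (14), the hypothesis of Lemma 8 holds with $\Omega^4$ in place of $\Omega$. Hoeffding's inequality bounds the resulting error by $4me^{-2\Omega^2}+e^{-\Omega^4}\le e^{-\Omega}$. ∎

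*Proof of Theorem 6.* If $\|\theta\|_\infty\le\Omega^5$, then $|\theta^T\mathbf q|\le\Omega^7$. Apply Lemma 9 with $\Omega^7$ in place of $\Omega$, and then Lemma 8 with $V=V^*=1$. ∎

## Appendix B. Independent noise with a low-rank shift

Let $W$ have independent centered uniform entries of variance one. In the symmetric case, $W$ is symmetric with zero diagonal. Let $m_{sc}$ be the Stieltjes transform of the semicircle law. We use the following results.

**(F1) Isotropic local laws.** Let $H$ be one of the following matrices.

- The dilation of a square $W/\sqrt n$, with $z=\mathrm i\eta$ [7].
- A symmetric matrix with independent, centered, uniformly subgaussian entries, of variance $1/n$ off the diagonal and $O(1/n)$ on it [2]. Here $z=E+\mathrm i\eta$, with $E$ in a compact subset of $(-2,2)$.

For fixed unit vectors $x,y$, any $\epsilon>0$, and $n^{-1+\epsilon}\le\eta\le10$,
$$|x^T(H-z)^{-1}y-m_{sc}(z)\,x^Ty|\le n^\epsilon/\sqrt{n\eta}.$$
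In the second case, all unit eigenvectors $\psi$ also satisfy $|x^T\psi|\le n^{-1/2+\epsilon}$. Each bound fails with probability $n^{-\omega(1)}$.

**(F2)** For square nonsymmetric $W$ and any fixed $A_0$, we have $\mathbb P(\sigma_n(A_0+W)\le t/\sqrt n)\le Ct$ [25, Corollary 1.4].

**(F3)** For an $s\times s$ standard Gaussian matrix, $\mathbb P(\sqrt s\,\sigma_s\le t)\to1-e^{-t-t^2/2}$ [11]. For $j\le s/2$, we have $\sqrt s\,\sigma_{s+1-j}\le Cj$ with probability at least $1-Ce^{-cj^2}$ [22].

**(F4)** If $d/n\to\gamma\in(0,1)$ and $P$ is a fixed orthogonal projector of rank $o(n)$, then $\sigma_d((I-P)W)/\sqrt n\to1-\sqrt\gamma$ in probability [3, Theorem 1.2].

**(F5)** For symmetric $W$, $n^{1/6}(-\lambda_{\min}(W)-2\sqrt n)\Rightarrow\mathrm{TW}_1$ [21]. W.h.p., the number of eigenvalues within $n^{-1/6}\log^2n$ of $-2\sqrt n$ is of order $\log^3n$ [20].

**(F6)** Let $V$ be fixed and symmetric, with $\|V\|\le n^C$ and Stieltjes transform $m_V$. Suppose that $c\le\operatorname{Im}m_V(z)\le C$ for $|\operatorname{Re}z-E|\le n^{-0.1}$ and $n^{-0.9}\le\operatorname{Im}z\le10$. Put $t=n^{-1/2}$, and normalize the GOE to have off-diagonal variance $1/n$. Then the correlation functions of $V+\sqrt t\,\mathrm{GOE}$ at $E$ converge to those of $\mathrm{Sine}_1$ [14]. They are rescaled by the density $\operatorname{Im}m_t(E)/\pi$, which is of order one, where $m_t(z)=m_V(z+t\,m_t(z))$.

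**Proposition 10.** Let $A_0$ be deterministic, of rank $r=n^{o(1)}$ and arbitrary norm. Let $M=A_0+W$.

(a) In the square nonsymmetric case, $\mathbb P(\sqrt n\,\sigma_n(M)\le t)\to1-e^{-t-t^2/2}$. W.h.p., at least $\log^2n$ singular values are $O(\log^2n/\sqrt n)$.

(b) If $d/n\to\gamma\in(0,1)$, then $\sigma_d(M)/\sqrt n\to1-\sqrt\gamma$ in probability. W.h.p., at least $d-r$ singular values are below $2.5\sqrt n$.

(c) In the symmetric case with $A_0\succeq0$, we have $n^{1/6}(-\lambda_{\min}(M)-2\sqrt n)\Rightarrow\mathrm{TW}_1$. W.h.p., at least $\log^2n$ eigenvalues are within $1.5\,n^{-1/6}\log^2n$ of $-2\sqrt n$.

(d) In the symmetric case with $|E|<2$, the points $\sqrt n\,\rho(E)(\lambda_j(M)-E\sqrt n)$ converge in law to $\mathrm{Sine}_1$. W.h.p., at least $\log^2n$ eigenvalues are within $\log^3n/(2\sqrt n)$ of $E\sqrt n$.

**Proof of (a).** We start with an inequality. Let $P$ be a fixed orthogonal projector of rank at most $r'\ge1$, and let $r'^2n^{-1+\epsilon}\le\eta\le1$ for some fixed $\epsilon>0$. We claim that, w.h.p., all vectors $v$ satisfy
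$$\|v\|_\infty+\frac{\|PWv\|}{\sqrt n}\le C\Big(\sqrt\eta\,\|v\|+\frac{\|(I-P)Wv\|}{\sqrt{n\eta}}\Big).\tag{15}$$

Let $G$ be the resolvent of the dilation of $W/\sqrt n$ at $\mathrm i\eta$, and let $\Pi=P\oplus0$. Then $(0,v)=G(y+y')$, where
$$y=(PWv/\sqrt n,\ 0),\qquad y'=((I-P)Wv/\sqrt n,\ -\mathrm i\eta v).$$
By (F1), $\|\Pi G\Pi-m_{sc}\Pi\|=o(1)$ and $\|e_j^TG\Pi\|\le C$ for all $j$. The identity $GG^*=\operatorname{Im}G/\eta$ gives $\|\Pi G\|,\ \|e_j^TG\|\le C/\sqrt\eta$. Applying $\Pi$ to $(0,v)=G(y+y')$ yields $\|y\|\le C\|y'\|/\sqrt\eta$. Applying $e_j^T$ then yields (15).

*Columns of the inverse.* Apply (15) to $W^T$, with $P$ the projector onto the row space of $A_0$ and $n\eta=n^{0.001}$. By (F2), $\sigma_n(M)\ge n^{-0.5001}$ w.h.p. Since $(I-P)W^T=(I-P)M^T$, we obtain $\|w\|_\infty\le n^{0.001}\|M^Tw\|$ for all $w$. So every column $c_i$ of $M^{-1}$ has norm at most $n^{0.001}$.

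*Sampling.* Let $S$ be an independent, uniformly random set of $s=\lceil n^{0.01}\rceil$ rows. Then
$$\mathbb E_S\Big\|\frac1s\sum_{i\in S}c_ic_i^T-\frac1n\sum_{i=1}^nc_ic_i^T\Big\|_F^2\le\frac{\max_i\|c_i\|^4}s\le n^{-0.006}.$$
Let the columns of $V$ be an orthonormal basis for the kernel of the rows outside $S$, chosen as a function of those rows. Put $Y=M_SV$, where the subscript selects the rows in $S$. The columns $c_i$ with $i\in S$ form the matrix $VY^{-1}$. By Weyl's inequality, w.h.p.,
$$\Big|\frac1{s\,\sigma_{s+1-j}(Y)^2}-\frac1{n\,\sigma_{n+1-j}(M)^2}\Big|\le n^{-0.002}\qquad(1\le j\le s).\tag{16}$$

*Removing the shift.* Apply (15) with $P$ the projector onto $\operatorname{range}(A_0)+\operatorname{span}\{e_i:i\in S\}$ and $n\eta=n^{0.03}$. A unit vector $v\in\operatorname{range}(V)$ has $(I-P)Wv=0$. Hence $\|v\|_\infty\le n^{-0.48}$ and $\|Wv\|\le Cn^{0.015}$. In particular, every row $V_j$ of $V$ has norm at most $n^{-0.48}$.

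Let $O$ be an orthonormal basis of $\operatorname{range}(A_0)$. Since $\mathbb E\|O_S\|_F^2=rs/n$, we have $\|O_S\|\le n^{-0.49}$ w.h.p. Outside $S$, the vector $A_0v$ equals $-Wv$. So $\|A_0v\|\le2\|Wv\|$ and $\|(A_0v)_S\|\le n^{-0.4}$. Thus $\|Y-W_SV\|\le n^{-0.4}$.

*Gaussian approximation.* The matrix $W_S$ is independent of $V$. If it were Gaussian, $W_SV$ would be a standard Gaussian matrix. Take any function that is 1-Lipschitz in the Frobenius norm, smooth it by a Gaussian of scale $\delta=n^{-0.1}$, and replace the entries of $W_S$ one at a time. Its expectation changes by at most
$$2\delta s+C\delta^{-2}s\sum_j\|V_j\|^3\le Cn^{-0.09}.$$
By Kantorovich duality, $Y$ can be coupled to lie w.h.p. within $n^{-0.08}$ of a standard Gaussian matrix. Both claims now follow from (16) and (F3).

**Proof of (b).** Let $P$ project onto $\operatorname{range}(A_0)$. Then $\sigma_d((I-P)W)\le\sigma_d(M)\le\sigma_{d-r}(W)$. Use (F4) for the lower bound and the Marchenko–Pastur law for the upper bound. Finally, $\sigma_{r+1}(M)\le\|W\|\le(2+o(1))\sqrt n$ w.h.p.

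**Proof of (c).** Order the eigenvalues increasingly, and let $j\le\lceil\log^2n\rceil$. Since $A_0\succeq0$, we have $\lambda_j(M)\ge\lambda_j(W)$.

Let $P$ project onto $\operatorname{range}(A_0)$, and let $\mathcal V$ be the span of the first $j$ eigenvectors of $W$. By (F1), w.h.p. $\|P\psi\|\le n^{-0.49}\|\psi\|$ on $\mathcal V$. Put $W'=W-\lambda_j(W)I$. It preserves $\mathcal V$ and is negative semidefinite there. So a unit vector $\psi\in\mathcal V$ satisfies
$$\psi^T(I-P)W'(I-P)\psi\le2\|P\psi\|\,\|PW'\psi\|+\|W'\|\,\|P\psi\|^2\le Cn^{-0.48}.$$
The matrix $A_0$ vanishes on $(I-P)\mathcal V$. The minimax principle gives $\lambda_j(M)\le\lambda_j(W)+Cn^{-0.48}$. Now apply (F5).

**Proof of (d).** We allow $E$ to vary with $n$ in a compact subset of $(-2,2)$. Write $A_0/\sqrt n=OSO^T$, where $O$ has orthonormal columns and $S$ is diagonal and invertible. Put
$$H_0=W/\sqrt n,\qquad H_1=\sqrt{1-t}\,H_0+\sqrt t\,\mathrm{GOE},\qquad t=n^{-1/2}.$$
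Let $H$ be any matrix that takes some entries from $H_0$ and the others from $H_1$, symmetrically. Let $G_0$ be its resolvent. The resolvent of $OSO^T+H$ is
$$G=G_0-G_0O\,(S^{-1}+O^TG_0O)^{-1}O^TG_0.\tag{17}$$

*Resolvent bounds.* Fix a small $\epsilon>0$. At $\operatorname{Im}z=n^{-1+\epsilon}$, (F1) gives $\operatorname{Im}(O^TG_0O)\succeq cI$ and $\|O^TG_0e_i\|\le C$. Hence $\max_{i,j}|G_{ij}|\le C$, uniformly in $S$.

The identity $GG^*=\operatorname{Im}G/\eta$ shows that $\eta\max_{i,j}|G_{ij}(E+\mathrm i\eta)|$ is nondecreasing in $\eta$. So $\max_{i,j}|G_{ij}|\le Cn^{2\epsilon}$ for $n^{-1-\epsilon}\le\eta\le n^{-1+\epsilon}$, except with probability $n^{-\omega(1)}$.

In this range we also have $\operatorname{Im}(O^TG_0O)\succeq c\eta I$. By (17), clipping the entries of $S$ at $\pm n^{10}$ changes $G$ by $O(n^{-5})$. This is negligible for the statistics below, so we assume $\|S\|\le n^{10}$.

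*Comparison.* Take finitely many intervals of length of order $1/n$, within $O(1/n)$ of $E$. Take the filters $\varphi_J$ of Section 4.5 for these intervals, with exponent $2\lceil\log^2n\rceil$. Consider a smooth function of the filter sums, with bounded derivatives. By the resolvent bounds and the resolvent expansion, its first five derivatives in any matrix entry are $O(n^{C\epsilon})$. On the exceptional event they are polynomially bounded.

Off the diagonal, the entries of $H_0$ and $H_1$ have the same first three moments, and their fourth moments differ by $O(t/n^2)$. On the diagonal they are centered, with variances $O(t/n)$. Replacing the entries one at a time therefore changes the expectation by $O(n^{C\epsilon}(t+n^{-1/2}))=o(1)$. As in (6), the filter sums sandwich the counts. So it suffices to prove convergence for $OSO^T+H_1$.

*Gaussian component.* Put $V=OSO^T+\sqrt{1-t}\,H_0$. By (F1) and interlacing, w.h.p. $m_V=m_{sc}+o(1)$ on the region in (F6). The equation for $m_t$ then gives $\operatorname{Im}m_t(E)/\pi=\rho(E)+o(1)$. Applying (F6) conditionally on $V$ proves the convergence.

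*Counting.* Fix $\delta>0$, and choose $T$ so that $\mathrm{Sine}_1$ misses an interval of length $T\rho(E)$ with probability below $\delta$. Split the interval in (d) into pieces of length $T/\sqrt n$. The convergence holds along every sequence of energies, so for large $n$ each piece is empty with probability at most $2\delta$. By Markov's inequality, at least half of the pieces are occupied with probability at least $1-4\delta$. This gives more than $\log^2n$ eigenvalues, and $\delta$ was arbitrary. ∎
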